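# How Large Must Training Bags Be? Critical Sizes for Ensembles of Infinitely Many Shapelets

Claude

*Autonomous unpublished manuscript*

## Abstract

A convex combination of shapelet-based classifiers assigns a score to a bag of any size and to a time series of any length. We ask how large the training examples must be for their scores to determine the scores of all larger examples. The answer is that one example must contain about as many real numbers as one shapelet has parameters.

For instances in $\mathbb R^\ell$ and Gaussian-kernel shapelets spanned by $n$ landmarks in general position, the critical bag size lies between $n/(\ell+1)$ and $2n/\ell+5$. The critical length of a time series is $\Theta(n+\ell)$. Above these sizes the shapelets themselves are identified, and the classifier can be learned at a polynomial rate, uniformly over all bag sizes. Below them, two ensembles can agree on every possible training example and give opposite labels to a larger one. For the polynomial kernel of degree $p\ge2$, the critical bag size is $\Theta\big(\binom{\ell+p}{p}/\ell\big)$, with absolute constants. For the linear kernel, the critical length is exactly $\ell+2$.

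## 1 Introduction

In Multiple-Instance Learning (MIL), an example is a finite set $B$ of instances, called a bag. Given a feature map $\Phi$, a vector $u$ in the feature space, called a *shapelet*, scores a bag by
$$h_u(B)=\max_{x\in B}\langle u,\Phi(x)\rangle .$$
Suehiro et al. (2018, 2020) showed how to boost over infinitely many shapelets. Their hypotheses have the form
$$g_w(B)=\int_U h_u(B)\,dw(u), \tag{1}$$
where $U$ is a ball of shapelets and $w$ is a probability measure. They also treated Shapelet Learning (SL) for time series, by turning a series into the bag of its windows of length $\ell$. In their implementation, the shapelets are spanned by the Gaussian features of 100 cluster centers. We call such points *landmarks*.

Nothing in (1) depends on the size of $B$. A hypothesis fitted to small bags can therefore be applied to large bags, and one fitted to short series can be applied to long series. It is less clear whether the small examples carry the information that this requires. We ask:

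> What is the least $r$ such that the values of $g_w$ on bags of at most $r$ instances determine its values on all bags? What is the corresponding length for time series?

We call these numbers the *critical bag size* $r^*$ and the *critical length* $L^*$. The unknown $w$ is an arbitrary measure, so the hypothesis class is infinite-dimensional even when the shapelets are not.

### 1.1 Our Contributions

For instance dimension $\ell\ge2$, we prove the following bounds.

| Shapelets | Critical bag size | Critical length |
|---|---|---|
| Gaussian kernel, $n$ landmarks in general position | $\frac{n+1}{\ell+1}\le r^*\le 2\lceil\frac{n-1}{\ell}\rceil+3$ | $\frac{n+\ell}{2}\le L^*\le 4n+11\ell$ |
| Gaussian kernel, unrestricted | $\infty$ | $\infty$ |
| Polynomial kernel, $p\ge2$, $D=\binom{\ell+p}{p}$ | $\frac{D}{\ell+1}\le r^*\le\frac{8D}{\ell+1}+1$ | $L^*\ge\frac{D+\ell-1}{2}$ |
| Linear kernel | $3$ (known) | $\ell+2$ |

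The upper bounds in the first row are stable. If two ensembles agree within $\delta$ on small examples, they agree within $C\delta^\alpha$ on all bags, where $C$ and $\alpha>0$ do not depend on the bag. Their distributions of shapelets are then close as well. This gives a learning guarantee from noisy binary labels. It also shows that the shapelets, which are used to interpret the classifier, are determined by it up to scaling.

We do not determine the best constants in the first and third rows, and for polynomial kernels we bound $L^*$ only from below. The exponent $\alpha$ given by our proof is small.

### 1.2 Comparison to Related Work

The generalization bounds of Sabato and Tishby (2012) and Suehiro et al. (2018, 2020) assume that training and test bags have the same distribution. They do not cover a change of bag size. To our knowledge, the critical sizes have not been studied, but two lines of work imply bounds on $r^*$.

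First, a maximum of many linear functions is a finite linear combination of maxima of affinely independent subfamilies (Wang and Sun, 2005; Koutschan et al., 2023). This gives $r^*\le n+1$ for $n$ landmarks and $r^*\le D$ for the polynomial kernel. Koutschan et al. also proved that finite linear combinations cannot use fewer arguments. Our bounds are smaller by a factor of order $\ell$, because they use limits of such combinations.

Second, for the linear kernel, $u\mapsto h_u(B)$ is the support function of the convex hull of $B$. Support functions of triangles span a dense space (Schneider, 1996), which gives $r^*\le3$. Alesker (2003) and Schneider and Schuster (2007) extended this to other convex bodies. These results use families of bodies that are closed under rotation. Neither the bags of a nonlinear kernel nor the bags of windows form such a family.

For a finite ground set, related questions are studied in approximate inclusion–exclusion (Linial and Nisan, 1990) and in learning random utility models from small slates (Chierichetti et al., 2024). In those settings instances cannot be moved continuously, which is what our upper bounds exploit.

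### 1.3 Connection between Bag Size and Tangency

The score $h_u(B)$ is less than $t$ exactly when $B$ lies in the sublevel set $\{x:\langle u,\Phi(x)\rangle<t\}$. Thus $g_w$ records how often a random sublevel set contains a given bag.

Two nearby instances detect the boundary of this set. Varying their displacement reveals the tangent hyperplane there, which imposes $\ell$ linear conditions on $(u,t)$. We show that bags of size $2k+1$ reveal the joint statistics of $k$ tangent hyperplanes of one level set. The problem then becomes geometric: how many tangent hyperplanes determine a level set?

Reading boundary directions from nearby pairs is classical in stereology (Matheron, 1975). Counting tangency conditions is in the spirit of Terracini's lemma on secant varieties. Our lower bound adapts the usual Fourier construction of distinct measures with many equal projections (see Bélisle et al., 1997).

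## 2 Preliminaries

Let $\ell\ge2$, let $\mathcal X=[-1,1]^\ell$, and let $\Omega$ be its interior. A bag is a nonempty finite subset of $\mathcal X$. We consider three kernels $K(x,x')$:

- the linear kernel $\langle x,x'\rangle$;
- the polynomial kernel $(1+\langle x,x'\rangle)^p$;
- the Gaussian kernel $\exp(-\sigma\|x-x'\|^2)$.

We identify an element $u$ of the associated Hilbert space $\mathbb H$ with the real-analytic function $u(x)=\langle u,\Phi(x)\rangle$ on $\mathbb R^\ell$.

Shapelets come from a closed subspace $V\subseteq\mathbb H$, with unit ball $U$ and unit sphere $\mathbb S$. An *ensemble* is a function $g_w$ as in (1), where $w$ is a Borel probability measure on $U$. This includes both densities and finite combinations.

Let $\bar w$ be the image of the measure $\|u\|\,dw(u)$ under $u\mapsto u/\|u\|$. By homogeneity, $g_w(B)=\int_{\mathbb S}h_u(B)\,d\bar w(u)$. Hence $\bar w$ is the most that scores can reveal about $w$.

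Let $\mathcal F$ be the span of $V$ and the constant functions, and let $D=\dim\mathcal F$. A bag is *independent* if the functions in $\mathcal F$ take arbitrary values on it. Independent bags exist in every finite size up to $D$.

A time series $\tau\in[-1,1]^L$ with $L\ge\ell$ defines the bag $B_\tau$ of its windows $(\tau[j],\dots,\tau[j+\ell-1])$. We write $h_u(\tau)$ and $g(\tau)$ for the scores of this bag.

**Definition 1.** The *critical bag size* $r^*$ is the least $r$ such that any two ensembles that agree on all bags of size at most $r$ agree on all bags. The *critical length* $L^*$ is the least $L$ such that any two ensembles that agree on all series of length at most $L$ agree on all series.

**Definition 2.** The *landmark class* of distinct points $z_1,\dots,z_n\in\mathbb R^\ell$, $n\ge2$, uses the Gaussian kernel and $V=\operatorname{span}\{\Phi(z_1),\dots,\Phi(z_n)\}$. It has $D=n+1$. The landmarks are in *general position* if any $\ell+1$ or fewer are affinely independent, and no two share their first coordinate or their last coordinate.

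In finite dimension, replacing $U$ by a 1-norm ball, as in the sparse formulation of Suehiro et al., does not change $r^*$ or $L^*$. Each of the two balls contains a multiple of the other.

## 3 Lower Bounds on the Critical Sizes

Our lower bound holds for all three kernels and every subspace $V$.

**Theorem 1.** Let $B$ be an independent bag.

1. If $|B|>r(\ell+1)$, there are ensembles $g,g'$ that agree on all bags of size at most $r$ and satisfy $g(B)>g'(B)$.
2. If $|B|>2L-\ell+1$, there are ensembles $g,g'$ that agree on all series of length at most $L$ and satisfy $g(B)>g'(B)$.

If $V$ contains a function that is positive on $B$, we can arrange $g(B)>0>g'(B)$ in both cases. Moreover,
$$r^*\ge\frac{D}{\ell+1},\qquad L^*\ge\frac{D+\ell-1}{2}.$$

The idea is that a bag probes the Fourier transform of $w$ only on the span of the differences of its feature vectors. For small bags, these spans miss an open set, in which we can hide a perturbation. We do not estimate the size of the resulting gap $g(B)-g'(B)$. All proofs are in the supplementary materials.

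For the unrestricted Gaussian kernel, every bag is independent, so $r^*=L^*=\infty$. Taking all training instances as landmarks does not help. With $m$ disjoint bags of size $r$ we have $n=mr$, and $r<r^*$ as soon as $m\ge\ell+1$.

## 4 Upper Bounds on the Critical Bag Size

With a fixed set of landmarks, Theorem 1 is tight up to a constant factor.

**Theorem 2.** Consider a landmark class in general position, and let $k=\lceil (n-1)/\ell\rceil+1$. There are $C,\alpha>0$, depending only on the class, with the following property. If $|g_w-g_{w'}|\le\delta$ on all bags of size at most $2k+1$, then
$$\Big|\int\varphi\,d\bar w-\int\varphi\,d\bar w'\Big|\le C\delta^\alpha\quad\text{for every 1-Lipschitz }\varphi:\mathbb S\to[-1,1]. \tag{2}$$
In particular, $|g_w(B)-g_{w'}(B)|\le C\delta^\alpha$ for every bag $B$, and $r^*\le 2k+1$.

For the polynomial kernel, a level set need not determine its shapelet. For example, $u$ and $u^3$ have the same sublevel sets. We can still recover the distribution of the sublevel sets, and this determines all scores.

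**Theorem 3.** For the polynomial kernel of degree $p\ge2$ and $V=\mathbb H$, we have $r^*\le 8D/(\ell+1)+1$, where $D=\binom{\ell+p}{p}$.

**Comparison with the existing bounds.** For $n$ landmarks, the bound from Wang and Sun (2005) is $n+1$, while ours is less than $2n/\ell+5$. For the quadratic kernel, the earlier bound is quadratic in $\ell$, while the true order is linear. The MIL experiments of Suehiro et al. (2018) use $n=100$ and $\ell\in\{166,230\}$. If the landmarks are in general position, bags of five instances determine the classifier there, compared with 101 from the earlier bound.

## 5 Critical Lengths in SL

### 5.1 Time Series as Constrained Bags

Neighboring windows share all but one coordinate, so most bags are not of the form $B_\tau$. Concatenating chosen instances creates extra windows, and these may attain the maximum. Consequently, a bound on $r^*$ does not by itself give a bound on $L^*$.

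We place a fixed separator between consecutive instances. A window that overlaps the separator ignores the first or the last coordinate of the instance. Its contribution can therefore be recognized from the direction of the tangent hyperplane.

### 5.2 Our Results for SL

**Theorem 4.** In the setting of Theorem 2, let
$$L_0=(2k+1)(2\ell-1)+\ell-1<4n+11\ell .$$
If $|g_w-g_{w'}|\le\delta$ on all series of some one length $L\ge L_0$, then (2) holds, possibly with a different constant $C$. In particular, $L^*\le L_0$.

For the linear kernel, we obtain the exact value.

**Theorem 5.** For the linear kernel and $V=\mathbb R^\ell$, we have $L^*=\ell+2$. The scores of the series of length exactly $\ell+2$ determine $\bar w$.

Thus the triangles formed by three consecutive windows already have the density property that was known for rotation-invariant families of triangles.

Finally, we state the consequence for learning from binary labels.

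**Corollary 6.** Consider a landmark class in general position. Suppose that $\Pr(y=1\mid B)=(1+g(B))/2$ for an unknown ensemble $g$. The learner receives $m$ independent labeled examples. These are $r$-tuples in $\mathcal X^r$ or series in $[-1,1]^L$, drawn from a density that is bounded away from zero.

1. If $r\ge2k+1$, respectively $L\ge L_0$, some learner outputs an ensemble $\hat g$ with
$$\mathbb E\,\sup_B|\hat g(B)-g(B)|=O(m^{-\beta})$$
for some $\beta>0$. The supremum is over bags of all sizes, and the bound is uniform in $g$.
2. If $r<(n+1)/(\ell+1)$, respectively $L<(n+\ell)/2$, two targets produce the same training distribution and have opposite Bayes labels on some bag, respectively series.

## Appendix A. Supplementary Materials

We use three published results.

**Fact 1** (van den Dries and Miller, 1996). Sets and maps defined from polynomials and from analytic functions restricted to compact cubes are definable in the o-minimal structure $\mathbb R_{\rm an}$. In particular:

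- (a) The image of a definable subset of $\mathbb R^d$ under a definable map has a closure of dimension at most $d$.
- (b) For a definable family of continuous functions on segments, there is an $N$ such that each segment splits into at most $N$ intervals on which the function is constant or strictly monotone.

**Fact 2** (Groemer, 1996, Section 3.4). If $Y$ is a spherical harmonic of even degree $j$ on $S^{d-1}$, then $\int|\langle\nu,v\rangle|Y(v)\,dv=\lambda_jY(\nu)$, where $\lambda_j\ne0$ and $1/|\lambda_j|$ grows polynomially in $j$. Consequently, an even signed measure $\mu$ with $\int|\langle\nu,v\rangle|\,d\mu(\nu)=0$ for all $v$ is zero.

**Fact 3** (Ax, 1971, Theorem 3). Let $y_1,\dots,y_q$ be germs of real-analytic functions on a manifold, linearly independent over $\mathbb Q$ modulo constants. Then $\mathbb R(y_1,\dots,y_q,e^{y_1},\dots,e^{y_q})$ has transcendence degree over $\mathbb R$ at least $q$ plus the generic rank of the Jacobian of $(y_1,\dots,y_q)$.

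### A.1 Proof of Theorem 1

Write $B=\{x_0,\dots,x_b\}$. By independence, there are $u_1,\dots,u_b\in V$ with $u_i(x_j)-u_i(x_0)=\mathbf 1[i=j]$ for $1\le i,j\le b$. Put $\phi=(u_1,\dots,u_b)$ and $u_y=\langle y,\phi\rangle$ for $y\in\mathbb R^b$. Then
$$h_{u_y}(B)=\langle y,\phi(x_0)\rangle+f(y),\qquad f(y)=\max(0,y_1,\dots,y_b).$$

For a bag $A$, let $E_A$ be the span of the vectors $\phi(x)-\phi(x')$ with $x,x'\in A$. Let $\Sigma$ be the union of the spaces $E_A$ over the examples on which agreement is required.

In case 1, $\Sigma$ is parametrized by $r\ell$ coordinates and $r-1$ coefficients. In case 2, it is parametrized by $L$ coordinates and $L-\ell$ coefficients, since extending a series only enlarges $E_A$. In both cases there are fewer than $b$ parameters. By Fact 1(a), the symmetric set $\overline\Sigma$ is a proper subset of $\mathbb R^b$.

Choose a nonzero Schwartz function $\psi$ whose Fourier transform is even, nonnegative and compactly supported outside $\overline\Sigma$. Then $\psi$ is real and $\psi(0)>0$. Define
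$$\mathcal D=\partial_1\cdots\partial_b\,(\partial_1+\dots+\partial_b),\qquad \varrho=\mathcal D\psi .$$

The Fourier transform of $\varrho$ vanishes near $0$ and on every $E_A\subseteq\Sigma$. Hence $\varrho$ has zero first moments, and its marginal on each such $E_A$ is zero. The function $y\mapsto h_{u_y}(A)$ is a linear function plus a Lipschitz function of the projection of $y$ onto $E_A$. Therefore $\int h_{u_y}(A)\varrho(y)\,dy=0$.

On the other hand, $\sum_i\partial_if=1-\prod_i\mathbf 1[y_i<0]$. Thus $\mathcal Df$ is $(-1)^{b+1}$ times the Dirac mass at $0$. Integration by parts gives
$$\int h_{u_y}(B)\varrho(y)\,dy=\psi(0)>0 .$$

Use the positive and negative parts of $\varrho$ as weights on the shapelets $u_y$. Suppose that some $u_+\in V$ is positive on $B$. Then $h_{\lambda u_+}(B)$ takes every real value as $\lambda$ varies. In this case, add the same atom at $\lambda u_+$ to both weights, chosen so that the two scores of $B$ sum to zero.

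Move both weights to $\mathbb S$ by homogeneity, multiply them by a common small constant, and put the remaining mass at $0$. This gives $g$ and $g'$. The bound on $r^*$ follows by taking $|B|=D$, or $|B|$ arbitrarily large if $D=\infty$.

For the bound on $L^*$, we need series whose bags are independent and have any given finite size up to $D$. View each window as an evaluation functional on $\mathcal F$. Suppose that the largest number of consecutive, linearly independent windows in any series is $j<D$.

Fix a length of at least $(j+1)\ell$. By analyticity, in a dense set of series of this length, every $j$ consecutive windows are independent. In such a series, each later window lies in the span of the preceding $j$, so all windows together have rank $j$. By continuity, every series of this length has rank at most $j$. Concatenating $j+1$ independent instances gives a contradiction. ∎

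### A.2 Small Bags Reveal Tangent Hyperplanes

In this subsection $V$ is finite-dimensional. For $c\in[-1,1]^{\ell-1}$, let $u^c(x)$ be the maximum of $u$ over the windows of the concatenation $(c,x,c)$. We let $H_u$ denote either $u$ or, for a fixed $c$, the function $u^c$. The functions $H_u$, $u\in\mathbb S$, are bounded by some $R$ and are $\Lambda$-Lipschitz on $\mathcal X$ for some $\Lambda$. Put
$$I_{u,t}(x)=\mathbf 1[H_u(x)<t].$$

**Definition 3.** A *contact element* is a pair $(x,\pm\nu)$, where $x\in\Omega$ and $\nu$ is a unit vector taken up to sign. A smooth function $G$ *touches* it if $G(x)=0$ and $\nabla G(x)\in\mathbb R\nu$.

Consider the points of $\{H_u=t\}\cap\Omega$ at which $H_u$ is differentiable with nonzero gradient. Let $\Gamma_{u,t}$ be the image of surface measure on this set under $x\mapsto(x,\pm\nabla H_u/\|\nabla H_u\|)$.

For a signed measure $\mu$ on $\mathbb S$ and a point $x_0\in\Omega$, define a signed measure on $k$-tuples of contact elements by
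$$M=\int_{\mathbb S}\int_{-R}^{R}I_{u,t}(x_0)\,\Gamma_{u,t}^{\otimes k}\,dt\,d\mu(u).$$

**Lemma 1.** Let $k\ge1$, and let $\mu$ have total variation at most $2$. Suppose that
$$\Big|\int\max_{x\in A}H_u(x)\,d\mu(u)\Big|\le\delta\quad\text{for all bags $A$ with }|A|\le2k+1. \tag{3}$$
Then $M$ is finite, and there is an integer $\kappa=\kappa(k,\ell)$ such that
$$\Big|\int\Psi\,dM\Big|\le C\,\|\Psi\|_{C^\kappa}\,\delta^{1/(k+1)}$$
for all smooth $\Psi$ supported in a given compact set. The constant $C$ does not depend on $\mu$, $\delta$ or $\Psi$. In particular, $\delta=0$ implies $M=0$.

*Proof.* We may assume $0<\delta\le2R$. Let $\chi$ be smooth and supported in a fixed compact subset of $\Omega$, and let $v$ be a unit vector. Fix $\eta_0>0$ smaller than the distance of that subset from $\partial\Omega$. For $0<\eta\le\eta_0$, define
$$T^\eta(u,t)=\frac1\eta\int\chi(x)\,|I_{u,t}(x+\eta v)-I_{u,t}(x)|\,dx,\qquad T(u,t)=\int\chi(x)\,|\langle\nu,v\rangle|\,d\Gamma_{u,t}.$$

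*Step 1: $T^\eta$ approximates $T$.* For each $u$ and almost every $t$,
$$T(u,t)=\int_{v^\perp}\ \sum_{x\in(y+\mathbb Rv)\cap\Omega,\ H_u(x)=t}\chi(x)\,dy. \tag{4}$$
To see this, integrate both sides against a bounded function $\psi(t)$. The coarea formula in $\mathbb R^\ell$ turns the left side into $\int\psi(H_u)\chi\,|\partial_vH_u|\,dx$. The coarea formula on each line turns the right side into the same integral.

By Fact 1(b), each line segment in $\mathcal X$ splits into at most $N$ intervals on which $H_u$ is constant or strictly monotone. Hence, for almost every $t$, each line contributes at most $2N\|\chi\|_\infty$ in absolute value to $T^\eta$ and to (4). It follows that
$$|T^\eta|,\ |T|\le C\|\chi\|_\infty\quad\text{for almost every }t .$$
This constant does not depend on the support of $\chi$. Summing over the coordinate directions $v$ bounds the mass of $\Gamma_{u,t}$, so $M$ is finite.

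Fix a line. Suppose that $t$ differs by more than $\Lambda\eta$ from the values of $H_u$ at all endpoints of the intervals. Then the solutions of $H_u=t$ on the line are more than $\eta$ apart, and $I_{u,t}$ switches at each of them. The contributions of the line to $T^\eta$ and to (4) then differ by at most $C\eta\|\chi\|_{C^1}$.

The excluded values of $t$ have measure at most $2(N+1)\Lambda\eta$. Integrating over $t$ and then over the lines gives
$$\int|T^\eta-T|\,dt\le C\eta\|\chi\|_{C^1}. \tag{5}$$

*Step 2: products of $k$ such quantities.* Take pairs $(\chi_i,v_i)$, $i=1,\dots,k$, with associated $T_i^\eta$ and $T_i$. Use $|I-I'|=I+I'-2II'$ to expand
$$I_{u,t}(x_0)\prod_{i=1}^k|I_{u,t}(x_i+\eta v_i)-I_{u,t}(x_i)| .$$
The result is a combination of products $\prod_{x\in A}I_{u,t}(x)$ with $1\le|A|\le2k+1$. Its coefficients sum to zero, and their absolute values sum to at most $4^k$. Also,
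$$\int_{-R}^R\prod_{x\in A}I_{u,t}(x)\,dt=R-\max_{x\in A}H_u(x). \tag{6}$$
The terms $R$ cancel, so (3) yields
$$\Big|\iint I_{u,t}(x_0)\prod_iT_i^\eta\,dt\,d\mu\Big|\le C\delta\eta^{-k}\prod_i\|\chi_i\|_\infty .$$
Replace the factors $T_i^\eta$ by $T_i$ one at a time, using (5). With $\eta=\eta_0(\delta/2R)^{1/(k+1)}$, we obtain
$$\Big|\int\prod_i\chi_i(x_i)\,|\langle\nu_i,v_i\rangle|\,dM\Big|\le C\delta^{1/(k+1)}\prod_i\|\chi_i\|_{C^1}. \tag{7}$$

*Step 3: general test functions.* Expand $\Psi$ in Fourier series in the $x_i$ and in even spherical harmonics in the $\nu_i$. Multiply the expansion by a fixed product of cutoffs that equals $1$ on the support of $\Psi$.

By Fact 2 and (7), the integral of each resulting basis function against $M$ is at most $\delta^{1/(k+1)}$ times a fixed polynomial in its frequency $\xi$. For even $\kappa$, its coefficient is $O(\|\Psi\|_{C^\kappa}(1+|\xi|)^{-\kappa})$. The number of basis functions up to a given frequency is polynomial. The sum therefore converges for large $\kappa$, which proves the lemma. ∎

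### A.3 Proofs of Theorems 2 and 4

We first count the tangent hyperplanes needed to determine a shapelet in a landmark class. In the next two lemmas, $u\in V$ and $t\ne0$. The set $Y$ is a nonempty, relatively open subset of $\{u=t\}\cap\Omega$ on which $\nabla u\ne0$. We write $a_j=2\sigma z_j$, so that the elements of $V$ are
$$e^{-\sigma\|x\|^2}E_\gamma(x),\qquad E_\gamma(x)=\sum_{j=1}^n\gamma_je^{\langle a_j,x\rangle},\qquad\gamma\in\mathbb R^n .$$

**Lemma 2.** The functions $e^{\langle a,x\rangle}$, $a\in\mathbb R^\ell$, are linearly independent on $Y$.

*Proof.* No open piece of $Y$ lies in a hyperplane. Otherwise $u=t$ on the whole hyperplane by analyticity, whereas $u$ tends to $0$ at infinity.

Take finitely many forms $\langle a,x\rangle$. Together with the forms $\langle a_j,x\rangle$ and the coordinates, they generate a free abelian group. Let $y_1,\dots,y_q$ be a basis of this group, viewed as germs at a point of $Y$. By the first paragraph, these germs are linearly independent over $\mathbb Q$ modulo constants. Their Jacobian on $Y$ has rank $\ell-1$.

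It suffices to show that $e^{y_1},\dots,e^{y_q}$ are algebraically independent, since the given exponentials are distinct Laurent monomials in them.

Let $y_0=\sigma\|x\|^2$ and $\mathbb K=\mathbb R(x[1],\dots,x[\ell],e^{y_1},\dots,e^{y_q})$. The equation $u=t$ reads $e^{y_0}=E_\gamma/t$, so $e^{y_0}\in\mathbb K$. There are two cases.

- If $y_0,\dots,y_q$ are independent over $\mathbb Q$ modulo constants, Fact 3 gives $\operatorname{trdeg}\mathbb K\ge q+\ell$. All $q+\ell$ generators are then algebraically independent.
- Otherwise a nontrivial relation involves $y_0$, so the coordinates satisfy a quadratic equation. They contribute at most $\ell-1$ to the transcendence degree. Fact 3, applied to $y_1,\dots,y_q$, gives $\operatorname{trdeg}\mathbb K\ge q+\ell-1$.

In both cases the $q$ exponentials are algebraically independent. ∎

**Lemma 3.** Suppose that the landmarks are in general position, and let $k=\lceil(n-1)/\ell\rceil+1$. There are $k$ contact elements of $Y$ such that every $G\in\mathcal F$ touching all of them is a multiple of $u-t$.

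*Proof.* Since $t\ne0$, we can subtract a multiple of $u-t$ from $G$ and assume $G=e^{-\sigma\|x\|^2}E_\gamma$. We must force $\gamma=0$.

Let $Z$ be the $n\times(\ell+1)$ matrix with rows $(1,a_j)$, and let $\Delta(x)=\operatorname{diag}(e^{\langle a_j,x\rangle})$. Then $G$ touches $(x,\pm\nu)$ exactly when
$$(E_\gamma(x),\nabla E_\gamma(x))=\gamma^\top\Delta(x)Z$$
lies on the line $\mathbb R(0,\nu)$.

Suppose that the conditions imposed so far leave a space $W$ of vectors $\gamma$, of dimension $d\ge1$. Let $j=\min(d,\ell+1)$, and let $A$ be a $j\times n$ matrix with independent rows in $W$. Any $j$ rows of $Z$ are independent. So for a generic $(\ell+1)\times j$ matrix $J$, all $j\times j$ minors of $ZJ$ are nonzero. The Cauchy–Binet formula gives
$$\det(A\Delta(x)ZJ)=\sum_{|S|=j}\det A_S\,\det(ZJ)_S\,\exp\Big\langle\sum_{i\in S}a_i,x\Big\rangle .$$

Choose $v$ so that the weights $\langle a_i,v\rangle$ are distinct. The column matroid of $A$ then has a unique basis of maximum weight. Its exponent occurs exactly once among the nonzero terms of the sum. By Lemma 2, the determinant is nonzero at some $x\in Y$.

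At this point, the map $\gamma\mapsto\gamma^\top\Delta(x)Z$ has rank $j$ on $W$. Touching there leaves a space of dimension at most $d-j+1=\max(1,d-\ell)$.

After $\lceil(n-1)/\ell\rceil$ steps, the dimension is at most $1$. By Lemma 2, a remaining nonzero $E_\gamma$ is nonzero somewhere on $Y$, so one more contact element removes it. ∎

The next lemma supplies the separator for time series.

**Lemma 4.** Suppose that the landmarks are in general position. For every $u\in\mathbb S$, there are $c\in[-1,1]^{\ell-1}$ and a nonempty open set $O\subseteq\Omega$ with the following property. For $x\in O$, the middle window is the only window of $(c,x,c)$ at which $u$ attains its maximum.

*Proof.* On a line parallel to the first or last coordinate axis, $u$ is a nontrivial combination of one-dimensional Gaussians with distinct centers. It is therefore nonconstant on every segment of that line.

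Let $x^*$ maximize $u$ on $\mathcal X$. Every window of $(c,x^*,c)$ other than the middle one begins or ends with an entry of $c$. Its score is thus a nonconstant analytic function of $c$, and it is at most $u(x^*)$. The inequality is strict for a dense open set of $c$. Choose $c$ so that it is strict for all these windows, and use continuity in $x$. ∎

We now prove both theorems. Put $\mu=\bar w-\bar w'$.

*Step 1: the hypothesis of Lemma 1.* For Theorem 2, condition (3) holds with $H_u=u$.

For Theorem 4, it holds with $H_u=u^c$ for every $c$. Indeed, the series
$$\tau=(c,x_1,c,x_2,\dots,c,x_{2k+1},c)$$
has length $L_0$, and each window meets exactly one block $x_i$. Hence $h_u(\tau)=\max_iu^c(x_i)$. To reach length $L$, append a prefix of $(x_{2k+1},c,x_{2k+1},c,\dots)$. This adds no new element to the bag.

*Step 2: a reference configuration.* Fix $u_0\in\mathbb S$. For Theorem 4, take $c$ and $O$ from Lemma 4 applied to $u_0$. For Theorem 2, take $O=\Omega$.

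The analytic functions $u_0$, $\partial_1u_0$ and $\partial_\ell u_0$ are not identically zero. Replace $O$ by a small open ball whose closure lies in $O$ and avoids their zeros. Let $t_0$ be the value of $u_0$ at its center, and choose $x_0\in O$ with $u_0(x_0)<t_0$.

There is an open neighborhood $\mathcal N$ of $(u_0,t_0)$ in $\mathbb S\times\mathbb R$ in which
$$H_u=u\text{ on }O,\qquad\partial_\ell u\ne0\text{ on }O,\qquad u(x_0)<t .$$
Let $\omega_0$ be the $k$-tuple given by Lemma 3 for $Y=\{u_0=t_0\}\cap O$.

*Step 3: recovering $(u,t)$ from a tuple.* For a tuple $\omega=((x_i,\pm\nu_i))_{i\le k}$, define a nonnegative quadratic form on $\mathcal F$ by
$$Q_\omega(G)=\sum_{i=1}^k\Big(G(x_i)^2+\|\nabla G(x_i)\|^2-\langle\nabla G(x_i),\nu_i\rangle^2\Big).$$
Its kernel consists of the functions that touch $\omega$. The kernel of $Q_{\omega_0}$ is $\mathbb R(u_0-t_0)$, so $Q_{\omega_0}$ is positive definite on $\{G:G(x_0)=0\}$.

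For $\omega$ near $\omega_0$, the form $Q_\omega$ therefore has a unique minimizer on $\{G:G(x_0)=-1\}$, and the minimizer depends smoothly on $\omega$. Write it as a positive multiple of $u(\omega)-t(\omega)$, with $u(\omega)\in\mathbb S$.

Choose a smooth bump function $\zeta\ge0$ with $\zeta(\omega_0)>0$. Take its support so small that on it:

- $(u(\omega),t(\omega))$ is defined and belongs to $\mathcal N$;
- every $x_i$ belongs to $O$;
- every $\nu_i$ has nonzero first and last coordinates.

We claim the following for every $(u,t)\in\mathbb S\times\mathbb R$:
$$\text{if }I_{u,t}(x_0)=1,\text{ then }(u(\omega),t(\omega))=(u,t)\text{ for $\Gamma_{u,t}^{\otimes k}$-almost every }\omega\in\operatorname{supp}\zeta. \tag{8}$$

We first check that $u-t$ touches $\omega$. This is clear when $H_u=u$. Suppose that $H_u=u^c$. Where a maximum of smooth functions is differentiable, its gradient equals the gradient of every function attaining the maximum. Each window other than the middle one omits $x[1]$ or $x[\ell]$. Since both of these coordinates of $\nu_i$ are nonzero, the middle window attains the maximum at $x_i$. So $u-t$ touches $\omega$.

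Also $u(x_0)\le H_u(x_0)<t$. A positive multiple of $u-t$ thus equals $-1$ at $x_0$ and makes $Q_\omega$ zero. It is the minimizer, which proves (8).

*Step 4: recovering $\mu$.* Define
$$W(u,t)=I_{u,t}(x_0)\int\zeta\,d\Gamma_{u,t}^{\otimes k},\qquad\theta(u)=\int W(u,t)\,dt .$$
For $(u,t)\in\mathcal N$, the level set in $O$ is a graph that depends smoothly on $(u,t)$. So $W$ is smooth on $\mathcal N$. By (8), $W$ vanishes outside the image of $\operatorname{supp}\zeta$, which is a compact subset of $\mathcal N$. Hence $\theta$ is smooth and nonnegative on $\mathbb S$, and $\theta(u_0)>0$.

For smooth $\varphi$, (8) and Lemma 1 give
$$\Big|\int\varphi\,\theta\,d\mu\Big|=\Big|\int\zeta(\omega)\,\varphi(u(\omega))\,dM(\omega)\Big|\le C\|\varphi\|_{C^\kappa}\,\delta^{1/(k+1)} .$$

By compactness of $\mathbb S$, finitely many choices of $u_0$ give functions $\theta_j$ whose sum is positive everywhere. These choices do not depend on $\mu$. Apply the last inequality to $\varphi/\sum_j\theta_j$ for each choice, and add the results. We obtain
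$$\Big|\int\varphi\,d\mu\Big|\le C\|\varphi\|_{C^\kappa}\,\delta^{1/(k+1)} .$$

A 1-Lipschitz function $\varphi:\mathbb S\to[-1,1]$ is within $\varepsilon$ of a smooth function of $C^\kappa$ norm $O(\varepsilon^{-\kappa})$. Optimizing $\varepsilon$ proves (2) with $\alpha=1/((k+1)(\kappa+1))$. Finally, $\|\Phi(x)\|=1$, so $\varphi(u)=h_u(B)$ is admissible in (2) for every bag $B$. ∎

### A.4 Proof of Theorem 3

Let $\Pi_q$ be the space of polynomials of degree at most $q$ on $\mathbb R^\ell$, so that $V=\mathcal F=\Pi_p$. Call a polynomial $P$ *reduced* if:

- its coefficient vector has norm $1$;
- each of its real irreducible factors has a zero in $\Omega$;
- $\nabla P\ne0$ at every zero of $P$ in $\Omega$.

The constants $\pm1$ are reduced. Put $k=\lfloor4D/(\ell+1)\rfloor$.

**Lemma 5.** Let $P$ be reduced of degree $q$, with $1\le q\le p$. There are $k$ contact elements of $\{P=0\}\cap\Omega$ such that every $G\in\Pi_q$ touching all of them is a multiple of $P$.

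*Proof.* Write $P=P_1\cdots P_s$ with irreducible factors. The sets $Y_i=\{P_i=0\}\cap\Omega$ are nonempty, disjoint, smooth hypersurfaces. Put $q_i=\deg(P_i\cdots P_s)$ and $q_{s+1}=0$.

A polynomial that vanishes on a nonempty open subset of $Y_i$ is divisible by $P_i$. Otherwise, eliminate a coordinate in which $P_i$ has a nonzero derivative at some point of that subset. This gives a nonzero polynomial in $\ell-1$ variables that vanishes on an open set, which is impossible.

We force divisibility by $P_1,\dots,P_s$ in turn. At stage $i$ we have $G=P_1\cdots P_{i-1}G'$ with $G'\in\Pi_{q_i}$. The earlier factors do not vanish on $Y_i$. So $G$ touches $Y_i$ at $x$ exactly when $G'|_{Y_i}$ and its differential vanish at $x$.

Start with the space $W=\Pi_{q_i}|_{Y_i}$. Choose $x\in Y_i$ at which the linear map $F\mapsto(F(x),dF(x))$ has the largest rank on $W$. Replace $W$ by the kernel of this map, and repeat until $W=0$. The ranks belong to $\{1,\dots,\ell\}$ and do not increase during a stage.

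We claim that if the largest rank is $j$, then
$$\dim W\le\binom{j+q_i}{j}-\binom{j+q_{i+1}}{j}. \tag{9}$$

The rank equals $j$ on an open subset of $Y_i$. Choose $x$ in this subset and $F_0\in W$ with $F_0(x)\ne0$. Near $x$, the map $\Theta=(F/F_0)_F$, with $F$ ranging over a basis of $W$, has constant rank $j-1$.

Let $E$ be the $j$-dimensional affine space through $x$ spanned by the normal of $Y_i$ and a complement of $\ker d\Theta(x)$ in the tangent space. By the constant rank theorem, $Y_i\cap E$ meets every nearby fiber of $\Theta$. An element of $W$ that vanishes on $Y_i\cap E$ therefore vanishes near $x$ on $Y_i$, and so it is zero.

Thus $W$ embeds into the space of restrictions of $\Pi_{q_i}|_E$ to $Y_i\cap E$. The polynomial $P_i|_E$ is nonzero, and its multiples by $\Pi_{q_{i+1}}|_E$ restrict to zero. This proves (9).

Let $N_j$ be the number of steps of rank $j$ over all stages. A step of rank $j$ lowers the dimension by $j$. Summing (9) over the stages, and using that its right side is nondecreasing in $j$, gives
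$$\sum_{j'\le j}j'N_{j'}\le\binom{j+q}{j}-1\le\binom{j+p}{j}-1\qquad(1\le j\le\ell).$$
Summation by parts now yields
$$\sum_{j=1}^\ell N_j\le\sum_{j=1}^\ell\frac1j\binom{j+p-1}{j}\le\frac2{p-1}\sum_{j=1}^\ell\binom{j+p-1}{p-2}\le\frac2{p-1}\binom{\ell+p}{p-1}=\frac{2p}{p-1}\cdot\frac D{\ell+1}.$$
The number of steps is therefore at most $k$. Repeat a contact element if necessary. ∎

Now suppose that $g_w$ and $g_{w'}$ agree on all bags of size at most $2k+1$. Let $\mu=\bar w-\bar w'$ and $H_u=u$.

For each $u$, almost every $t$ is a regular value. For such $t$, discard the irreducible factors of $u-t$ that have no zero in $\Omega$, and rescale. This gives a unique reduced polynomial $P$ with the same sign as $u-t$ throughout $\Omega$. The assignment $(u,t)\mapsto P$ is semialgebraic, hence Borel.

Let $\pi$ be the image of $\mu\otimes dt$ on $\mathbb S\times[-R,R]$ under this assignment. The measure $\Gamma_{u,t}$ depends only on $P$, and we write it as $\Gamma_P$. Lemma 1 gives
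$$\int\mathbf 1[P(x_0)<0]\,\Gamma_P^{\otimes k}\,d\pi(P)=0\qquad\text{for every }x_0\in\Omega. \tag{10}$$

Suppose that $\pi$ is not concentrated on the constants. Let $q\ge1$ be the largest degree on which $\pi$ is nonzero. Let $\mathcal G$ be the set of $k$-tuples for which the touching polynomials in $\Pi_q$ form a one-dimensional space.

If $P$ is reduced of degree $q$, then $\Gamma_P^{\otimes k}(\mathcal G)>0$. Indeed, Lemma 5 gives one tuple in $\mathcal G$. Nearby tuples on $\{P=0\}$ are still touched by $P$, and a small perturbation cannot lower the rank of the touching conditions.

Let $\mathcal A$ be a Borel set of reduced polynomials of degree $q$ that are negative at $x_0$. Let $\mathcal G_{\mathcal A}$ consist of the tuples in $\mathcal G$ whose one-dimensional space meets $\mathcal A$. If $\deg P\le q$ and $P(x_0)<0$, then $-P\notin\mathcal A$, and so
$$\Gamma_P^{\otimes k}(\mathcal G_{\mathcal A})=\mathbf 1_{\mathcal A}(P)\,\Gamma_P^{\otimes k}(\mathcal G).$$
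Evaluating (10) on $\mathcal G_{\mathcal A}$ gives $\int_{\mathcal A}\Gamma_P^{\otimes k}(\mathcal G)\,d\pi(P)=0$.

The integrand is positive and $\mathcal A$ is arbitrary. Hence $\pi$ is zero on $\{P:\deg P=q,\ P(x_0)<0\}$. Every nonconstant reduced polynomial is negative at some rational point of $\Omega$. So $\pi$ is zero in degree $q$, a contradiction.

By (6), every bag $B\subset\Omega$ satisfies
$$g_w(B)-g_{w'}(B)=R\,\mu(\mathbb S)-\pi\{P:P<0\text{ on }B\}=R\,\mu(\mathbb S)-\pi\{-1\}.$$
This number does not depend on $B$, and it is zero for singletons. Continuity extends the equality to bags in $\mathcal X$. ∎

### A.5 Proof of Theorem 5

By homogeneity, we may allow all $\tau\in\mathbb R^{\ell+2}$. Let $\mu$ be a finite signed measure on $S^{\ell-1}$ with $\int h_u(\tau)\,d\mu=0$ for all such $\tau$. We show that $\mu=0$ by induction on $\ell\ge1$.

Identify a vector $u$ with the polynomial $\tilde u(z)=\sum_iu[i]z^{i-1}$. Let $y_0,y_1,y_2$ be the scores of the three windows.

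*The even part.* Let $d\in\mathbb R^{\ell+1}$ be the vector of increments of $\tau$, which is arbitrary. Then
$$2\big(h_u(\tau)+h_u(-\tau)\big)=|y_1-y_0|+|y_2-y_1|+|y_2-y_0|=\sum_{q\in\{1,\,z,\,1+z\}}|\langle q\tilde u,d\rangle| .$$

Let $\mu_e$ be the even part of $\mu$. Let $\mu_q$ be the image of $\|q\tilde u\|\,d\mu_e(u)$ under the injective map $u\mapsto q\tilde u/\|q\tilde u\|$. By Fact 2,
$$\mu_1+\mu_z+\mu_{1+z}=0 .$$

Partition the polynomials by the multiplicity of the root $-1$. Suppose that $\mu_e\ne0$, and let $j$ be the largest multiplicity on which it is nonzero. On multiplicity $j+1$, the measures $\mu_1$ and $\mu_z$ are zero, but $\mu_{1+z}$ is not. This contradiction shows that $\mu$ is odd.

*The odd part.* Let $e=(1,-1,1,\dots)\in\mathbb R^{\ell+2}$. Adding $se$ to $\tau$ adds $s(-1)^j\tilde u(-1)$ to $y_j$. As $s\to\infty$,
$$h_u(\tau+se)-h_u(\tau-se)\ \longrightarrow\ \operatorname{sgn}(\tilde u(-1))\,\big(\max(y_0,y_2)-y_1\big),$$
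where $\operatorname{sgn}0=0$. The left side is bounded uniformly in $u$ and $s$.

Integrate this limit against $\mu$, and add the corresponding identity for $-\tau$. We get
$$\int|y_0-y_2|\,\operatorname{sgn}(\tilde u(-1))\,d\mu(u)=0 .$$
Here $y_0-y_2=\langle u,v\rangle$, where the vector $v[i]=\tau[i]-\tau[i+2]$ is arbitrary. The measure $\operatorname{sgn}(\tilde u(-1))\,d\mu$ is even, so it is zero by Fact 2. Thus $\mu$ is concentrated on $\{\tilde u(-1)=0\}$.

For $\ell=1$ this set is empty. For $\ell>1$, write $\tilde u=(1+z)\tilde u'$ with $u'\in\mathbb R^{\ell-1}$. Then $h_u(\tau)=h_{u'}(\tau')$, where $\tau'[i]=\tau[i]+\tau[i+1]$ ranges over all of $\mathbb R^{\ell+1}$. Normalize $u'$ and move its norm into the measure. This change of variables is injective, so the induction hypothesis gives $\mu=0$.

*Sharpness.* Let $w$ be uniform on three unit vectors that sum to zero, and let $w'$ be uniform on their negatives. Since
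$$h_u(\{a,b\})=\tfrac12\langle u,a+b\rangle+\tfrac12|\langle u,a-b\rangle| ,$$
the two ensembles agree on all series of length at most $\ell+1$. But $\bar w\ne\bar w'$, so they differ on some series of length $\ell+2$. ∎

### A.6 Proof of Corollary 6

For part 1, view a training example as a point of a cube of dimension $d=r\ell$ or $d=L$. The ensembles are uniformly Lipschitz on this cube, and $\mathbb E[y\mid B]=g(B)$ for labels $y\in\{-1,1\}$.

Let $\tilde g$ average the labels over grid cells of side length of order $(\log m/m)^{1/(d+2)}$. Chernoff bounds for the cell counts and the cell averages give
$$\mathbb E\|\tilde g-g\|_\infty=O\big((\log m/m)^{1/(d+2)}\big).$$

Let $\hat g$ be an ensemble closest to $\tilde g$ in this norm, which exists by compactness. Then $\|\hat g-g\|_\infty\le2\|\tilde g-g\|_\infty$. Tuples with repetitions represent all smaller bags, so Theorem 2 or Theorem 4 applies. Jensen's inequality gives the claim for every $\beta<\alpha/(d+2)$.

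Part 2 follows from Theorem 1 and the independent series constructed in its proof, since $\Phi(z_1)$ is a positive function. ∎
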